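# A short proof of the restricted isometry property for DeVore's polynomial and circulant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeVore built compressed sensing matrices with $p^2$ rows from the polynomials of degree at most $r<p$ over the field of prime order $p$. He proved the restricted isometry property of order $k$ with constant $(k-1)r/p$ for the basic matrix and $4(k-1)r/p$ for its circulant version, whenever the constant is less than one. We give a short, self-contained proof of both statements. For the circulant matrix, one identity between integers replaces the case analysis of carries and lowers the constant to $2(k-1)r/p$. For the basic matrix, our argument is only a slight trimming of a known one.

*Keywords:* Compressed sensing; Restricted isometry property; Circulant matrices; Deterministic construction

## 1. Introduction

Compressed sensing (CS) seeks to recover a sparse vector $x\in\mathbb R^N$ from the samples $\Phi x$, where $\Phi$ is an $n\times N$ matrix with $n$ much smaller than $N$. A standard certificate for $\Phi$ is the restricted isometry property (RIP) of Candès and Tao [3]. We say that $\Phi$ has the RIP of order $k$ with constant $\delta\in[0,1)$ if

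$$\big|\,\|\Phi x\|^2-\|x\|^2\,\big|\le\delta\|x\|^2 \tag{1.1}$$

for every $x$ with at most $k$ nonzero coordinates. All norms in this note are Euclidean.

DeVore [4] gave an early deterministic construction of such matrices. For a prime $p$ and an integer $0<r<p$, his result has two parts.

* **(A)** The $p^2\times p^{r+1}$ matrix of normalized polynomial graphs has the RIP with $\delta=(k-1)r/p$ when $k-1<p/r$ [4, Theorem 3.1].
* **(B)** Its $p^2\times(p^{r+1}-p^2)$ circulant version has the RIP with $\delta=4(k-1)r/p$ when $k-1<p/(4r)$ [4, Theorem 3.4].

Explicit matrices with larger $k$, for suitable $N$, have since been found by Bourgain, Dilworth, Ford, Konyagin and Kutzarova [2] and by Kümmerle and Mixon [6]. Our concern is how little is needed to prove (A) and (B).

Most of the work in [4] goes into (B), and we know of no other proof of that part. A cyclic shift is followed there digit by digit in base $p$. Each of two columns may produce a carry, and the four carry patterns are examined first for distinct polynomials and then for equal ones. We shift only one column and regard the row number as an integer. A common entry of two columns then gives the single identity (3.5) below, from which the bound can be read off. This proves (B) for the same matrices, with half the constant and twice the range of $k-1$.

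For (A) we claim much less. The proof in [4] uses Gram matrices and interpolation of operators. The shortest proof known to us replaces these by the Cauchy–Schwarz computation of [2, Proposition 1]. We use only $2|ab|\le a^2+b^2$, but this is a routine variant of that computation and not a new idea. The substantial simplification is in (B).

The matrices, the equivalence relation in Section 3, and the plan of bounding inner products by counting roots all come from [4]. The binary matrix in (A) also appears in the superimposed codes of Kautz and Singleton [5]. The closest precedents for our bound on shifted columns are in optical coding. The prime sequences of Shaar and Davies [8] and the quadratic congruence codes of Marić, Kostić and Titlebaum [7] come from special families of polynomials of degrees one and two. Their cyclic cross-correlations are at most two and four, respectively, so the bound "twice the degree" is known for those families. We recall these results for attribution only and have not compared their proofs with ours. Amini and Marvasti [1] connected optical codes with CS.

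Section 2 reduces the RIP to a bound on intersections of sets. Section 3 defines the matrices and proves both parts. Section 4 compares the proofs and discusses sharpness.

## 2. A simple estimate for binary CS matrices

Let $S_1,\dots,S_N$ be sets of rows, each with $p$ elements. By *the matrix of these sets* we mean the matrix $\Phi$ whose $i$th column is $p^{-1/2}$ times the indicator vector of $S_i$.

Suppose that $\#(S_i\cap S_j)\le\lambda$ whenever $i\ne j$, and let $x$ have at most $k$ nonzero coordinates. Expanding the square, with $i<j$ running over the support of $x$, we get

$$\big|\,\|\Phi x\|^2-\|x\|^2\,\big|
=\frac1p\Big|\sum_{i<j}2x_ix_j\,\#(S_i\cap S_j)\Big|
\le\frac\lambda p\sum_{i<j}(x_i^2+x_j^2)
\le\frac{(k-1)\lambda}{p}\|x\|^2. \tag{2.1}$$

The last step holds because each index belongs to at most $k-1$ pairs. It therefore remains to find $\lambda$ for each construction.

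## 3. Polynomial constructions of CS matrices

Fix a prime $p$ and an integer $0<r<p$. Let $F$ be the field of integers modulo $p$, and let $\mathbb P_r$ be the set of polynomials in $F[X]$ of degree at most $r$. The only result we use without proof is that a nonzero member of $\mathbb P_r$ has at most $r$ roots in $F$.

For $Q\in\mathbb P_r$ and $t\in\mathbb Z$, let $\bar Q(t)\in\{0,\dots,p-1\}$ be the integer that represents $Q(t)$. Number the rows by the integers modulo $p^2$, and put

$$S_Q:=\{\,pt+\bar Q(t) \bmod p^2 \;:\; t\in\mathbb Z\,\}. \tag{3.1}$$

Replacing $t$ by $t+p$ adds $p^2$ to $pt+\bar Q(t)$. Hence $S_Q$ has exactly $p$ elements, given by $t=0,\dots,p-1$. In the lexicographic order on $F\times F$ used in [4], the pair $(t,y)$ has position $pt+y$. Thus $S_Q$ is the graph of $Q$, and the following theorem is (A).

**Theorem 3.1.** *Let $p$ be prime and $0<r<p$. The matrix of the sets $S_Q$, $Q\in\mathbb P_r$, has the RIP of order $k$ with $\delta=(k-1)r/p$ whenever $k-1<p/r$.*

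**Proof.** For $Q\neq R$, the elements of $S_Q\cap S_R$ correspond to the roots of $Q-R$. So (2.1) holds with $\lambda=r$. □

Here $n=p^2$ and $N=p^{r+1}$, so that $\delta\le 2(k-1)\log N/(\sqrt n\log n)$.

We turn to the circulant matrix. It has no columns when $r=1$, so let $r\ge2$. Call $Q$ and $R$ *equivalent* if $R(X+a)=Q(X)+b$ for some $a,b\in F$. When $2\le\deg Q<p$,

$$Q(X+a)=Q(X)+b\quad\Longrightarrow\quad a=b=0. \tag{3.2}$$

Indeed, if $cX^m$ is the leading term of $Q$, comparing coefficients of $X^{m-1}$ gives $mca=0$. So $a=0$, and then $b=0$.

Let $\Lambda$ contain one polynomial, chosen arbitrarily, from each equivalence class of degree between $2$ and $r$. By (3.2), each such class has $p^2$ members, so $\ell:=\#\Lambda=(p^{r+1}-p^2)/p^2$. The matrix $\Phi=(\phi_{z,i})$ in (B) is the matrix of the $N=p^{r+1}-p^2$ translates

$$S_Q+j,\qquad Q\in\Lambda,\quad 0\le j<p^2. \tag{3.3}$$

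We order these first by $j$ and then lexicographically by $Q$. Then $\phi_{z+1,\,i+\ell}=\phi_{z,i}$, with rows read modulo $p^2$ and columns modulo $N$. This is the circulant property of [4].

**Theorem 3.2.** *Let $p$ be prime and $2\le r<p$. For every choice of $\Lambda$, the matrix of the sets (3.3) has the RIP of order $k$ with $\delta=2(k-1)r/p$ whenever $k-1<p/(2r)$.*

**Proof.** We show that (2.1) holds with $\lambda=2r$. Translating two sets by the same amount preserves the size of their intersection. So it suffices to consider $S_Q+j$ and $S_R$, where $Q,R\in\Lambda$, $0\le j<p^2$ and $(Q,j)\ne(R,0)$.

Let $0\le t<p$, and suppose that the element $j+pt+\bar Q(t)$ of $S_Q+j$ lies in $S_R$. Absorbing a multiple of $p^2$ into the parameter in (3.1), we find an integer $d$ such that

$$j+pt+\bar Q(t)=p(t+d)+\bar R(t+d), \tag{3.4}$$

that is,

$$j-pd=\bar R(t+d)-\bar Q(t). \tag{3.5}$$

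Taking absolute values gives $|j-pd|<p$, which holds for at most two integers $d$. Reducing modulo $p$ shows that $t$ is a root of

$$W_d(X):=R(X+d)-Q(X)-j\in\mathbb P_r .$$

For these $d$, the polynomial $W_d$ is nonzero. Otherwise $Q$ and $R$ would be equivalent, hence equal, and (3.2) would give $p\mid d$ and $p\mid j$. Since $|j-pd|<p$, this would make $j=pd$ a multiple of $p^2$, so that $(Q,j)=(R,0)$.

Thus $t$ is a root of one of at most two nonzero members of $\mathbb P_r$, and there are at most $2r$ such $t$. □

Since (1.1) remains true when $\delta$ is increased, Theorem 3.2 contains (B). Here $n=p^2$ and $N\ge p^r$, so that $\delta\le4(k-1)\log N/(\sqrt n\log n)$.

## 4. Concluding remarks

The coefficient comparison (3.2) takes the place of [4, Lemma 3.2]. The identity (3.5) takes the place of the digitwise description of shifts and of the cases in [4, Lemma 3.3]. It also settles a point that is left implicit in that lemma. When two shifts of the same polynomial differ by $p$, one of the four carry patterns leads to the zero polynomial, and one must check that this pattern never occurs. In our proof, the inequality $|j-pd|<p$ already excludes it.

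Little remains to be removed from the proof of Theorem 3.1. Its ingredients are the bound on roots and $2|ab|\le a^2+b^2$. The first is itself a consequence of the theorem, as one sees by taking $k=2$ and a vector with two entries equal to one.

The constant in Theorem 3.1 is exact. Its hypothesis gives $k\le p$, and any two of the polynomials $cX(X-1)\cdots(X-r+1)$, $c=0,\dots,k-1$, agree at exactly $r$ points. Equality holds in (2.1) when $x$ is the indicator vector of these $k$ columns.

The constant in Theorem 3.2 is attained at $k=2$, for every $r\ge2$, infinitely many $p$ and a suitable $\Lambda$. To see this, consider the integer polynomials

$$P(X):=\prod_{i=1}^r(X-2i),\qquad Q:=P-1,\qquad R(X):=2P(X-1).$$

The polynomial $R-P$ is monic of degree $r$. Its values at $2,4,\dots,2r$ are nonzero and alternate in sign, the last being negative. So it has $r$ distinct real roots. We now use the classical fact that a monic integer polynomial splits into linear factors modulo infinitely many primes. Discarding finitely many of these primes, we may assume that $p>2r+1$ and that $R-P$ has $r$ distinct roots in $F$, none of them a root of $P$.

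At each of these roots, $1+\bar Q(t)=\bar R(t)$, which is (3.4) with $j=1$ and $d=0$. At each of the $r$ roots of $P$, we have $\bar Q(t)=p-1$ and $\bar R(t+1)=0$, which is (3.4) with $j=d=1$. Hence $S_Q+1$ and $S_R$ share $2r$ elements. The leading coefficients of $Q$ and $R$ differ, so both may be placed in $\Lambda$. The indicator vector of these two columns then gives equality in (2.1).

We have not determined whether Theorem 3.2 is sharp for $k>2$, or whether a particular choice of $\Lambda$ gives a smaller constant.
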